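# A Sharp Overlap Condition for the Relaxed Hybrid Steepest-Descent Method with Delayed Evaluations

Claude

*Autonomous unpublished manuscript*

We study the parallel relaxed hybrid steepest-descent method of Gong and Wen when the residual of each mapping may be computed at an outdated iterate. The cost operator is Lipschitz and strongly monotone, and the feasible set is the common fixed point set of finitely many strict pseudocontractions. We attach to the parameters and delays a number $\rho_*$, the spectral radius of the weighted graph of overlapping evaluations, taken modulo sets of finite weight. Suppose that the outer relaxations stay away from zero, and that the descent steps are nonsummable and satisfy a blockwise smallness condition. Then $\rho_*<1$ gives strong convergence with no further assumption on the delays, even for demicontractive mappings with demiclosed residuals. If $\rho_*>1$, the method can diverge for smooth demicontractive mappings on every schedule of bounded load without repeated evaluations, and for linear strict pseudocontractions on every periodic schedule that uses each mapping once per period. For constant weights and individual delay bounds, not all zero, we obtain an explicit necessary and sufficient condition.

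## 1. Introduction

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $F:H\to H$ a mapping. The variational inequality of Stampacchia [1] asks for $q\in K$ such that
$$\langle F(q),p-q\rangle\ge0,\qquad \forall p\in K. \tag{1}$$
It has exactly one solution if $F$ is Lipschitz and strongly monotone. We take $K=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$, where $T_i:H\to H$ is a $k_i$-strict pseudocontraction. This means that $k_i<1$ and
$$\|T_ix-T_iy\|^2\le\|x-y\|^2+k_i\|(I-T_i)x-(I-T_i)y\|^2,\qquad\forall x,y\in H. \tag{2}$$

The hybrid steepest-descent method of Yamada [2] solves (1) without projecting onto $K$. Following Xu [3] and Buong and Duong [4], Gong and Wen [5] considered the parallel scheme
$$y_n=(1-\beta_n)x_n+\beta_n\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n(I-\lambda_n\mu F)y_n, \tag{3}$$
with parameters $\alpha_n,\beta_n,\lambda_n\in(0,1)$ and positive weights satisfying $\sum_i\eta_i^{(n)}=1$. Their main result is the following.

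**Theorem GW** ([5, Theorem 12]). *Let $F$ be $L$-Lipschitz and relaxed $(r_1,r_2)$-cocoercive, and let $0<\mu<2(r_2-r_1L^2)/L^2$. Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$, $0<\liminf\alpha_n\le\limsup\alpha_n<1$, that $\beta_n\in(0,1-\max_ik_i)$ converges, and that $\eta_i^{(n+1)}-\eta_i^{(n)}\to0$ and $\inf_n\beta_n\eta_i^{(n)}>0$ for each $i$. Then (3) converges strongly to the solution of (1).*

Relaxed cocoercivity means $\langle Fx-Fy,x-y\rangle\ge r_2\|x-y\|^2-r_1\|Fx-Fy\|^2$, so this $F$ is strongly monotone with constant $r_2-r_1L^2>0$. The last hypothesis is not displayed in [5], but the proof there uses it, and it cannot simply be deleted. For $H=\mathbb R$, $T_1=I$, $T_2=0$, $Fx=x-1$ and summable $\eta_2^{(n)}$, the iterates tend to $1\notin K$.

Strong convergence is also known for general sequences of nonexpansive or strongly quasi-nonexpansive mappings and for intermittent controls [6–8]. In these results every evaluation is finished before the iterate changes. A parallel implementation of (3) must therefore wait for its slowest processor.

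Iterations with outdated residuals have been studied without the descent step. For nonexpansive mappings and delays at most $\tau$, Heaton and Censor [9] proved weak convergence to a common fixed point when the relaxations stay in a compact subset of $(0,1/(2\tau+1))$. The same bound is the one-block case of the ARock theorem of Peng et al. [10]. These are the closest results known to us. Sufficient conditions for unbounded delays appear in [11], and delay-adaptive steps for gradient methods in [12–14]. Methods that average outdated values [15, 16] or project onto half-spaces built from outdated data [17] are different algorithms, and our lower bounds do not concern them.

In this paper we allow arbitrary integer delays $0\le d_i(n)\le n$ in (3):
$$\begin{aligned}y_n&=x_n-\beta_n\sum_{i=1}^N\eta_i^{(n)}(I-T_i)x_{n-d_i(n)},\\ x_{n+1}&=(1-\alpha_n)x_n+\alpha_n(I-\lambda_n\mu F)y_n,\qquad n\ge0.\end{aligned} \tag{4}$$
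Here $\alpha_n\in(0,1]$, $\lambda_n\in(0,1)$, $\beta_n,\mu>0$, $\eta_i^{(n)}\ge0$ and $\sum_i\eta_i^{(n)}=1$. A zero weight means that no evaluation of $T_i$ is delivered at step $n$.

Our purpose is to find how much delay the conclusion of Theorem GW tolerates. The answer is given by the *overlap radius* $\rho_*$ of Definition 2. In contrast with the spectral criterion of Chazan and Miranker for linear systems [18], it depends on the schedule and on the $k_i$, and not otherwise on the mappings.

Theorem 8 proves strong convergence when $\rho_*<1$, under the parameter conditions (P1) and (P2) below. It contains Theorem GW. Theorem 11 shows that the constant $1$ is exact for demicontractive mappings on each schedule of bounded load without repeated evaluations. Theorem 12 does the same for strict pseudocontractions on each periodic schedule that uses every mapping once per period.

Finally, suppose that $\omega_i=\alpha_n\beta_n\eta_i^{(n)}/(1-k_i)>0$ does not depend on $n$, that $\inf\alpha_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Let $\tau_i\ge0$ be integers, not all zero. Theorem 13 shows that (4) converges for all strict pseudocontractions as above, all Lipschitz strongly monotone $F$ and all delays $d_i(n)\le\tau_i$ **if and only if**
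$$\sum_{i}\omega_i(2\tau_i+1)+\Big(\sum_i\omega_i\Big)^{1/2}\Big(\sum_i\omega_i(2\tau_i+1)^2\Big)^{1/2}\le2. \tag{5}$$
Thus the mean and the root mean square of the numbers $2\tau_i+1$ replace their maximum. For example, take $N$ equally weighted nonexpansive mappings, only one of which is delayed, by $\tau\approx\sqrt N$. The bound $1/(2\tau+1)$ on $\alpha_n\beta_n$ tends to zero as $N\to\infty$, whereas the exact bound (5) tends to $2/(1+\sqrt5)$.

## 2. Preliminaries

**Definition 1.** A mapping $T_i$ with a fixed point is *$k_i$-demicontractive* if (2) holds whenever $y\in\operatorname{Fix}(T_i)$. The mapping $I-T_i$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-T_iz_n\to0$ imply $z=T_iz$.

A strict pseudocontraction with a fixed point has both properties [19]. Put $A_i=(1-k_i)(I-T_i)$. Demicontractivity is equivalent to
$$2\langle A_ix,x-p\rangle\ge\|A_ix\|^2,\qquad \forall x\in H,\ p\in\operatorname{Fix}(T_i). \tag{6}$$
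Hence $\|A_ix\|\le2\|x-p\|$. Moreover, $\operatorname{Fix}(T_i)$ is closed and convex, because it is the set of all $p$ that satisfy (6) for every $x$.

We use the following assumptions.

**(A1)** $F$ is $L$-Lipschitz, and $\langle Fx-Fy,x-y\rangle\ge\nu\|x-y\|^2$ for some $\nu>0$ and all $x,y$.

**(A2)** Each $T_i$ is $k_i$-demicontractive, each $I-T_i$ is demiclosed at zero, and $K\neq\emptyset$.

**(P1)** $\inf\alpha_n>0$ and $\sum\lambda_n=\infty$.

**(P2)** The nonnegative integers can be divided into consecutive finite blocks $B_0,B_1,\dots$ such that, for each $i$, the numbers $\Theta_{i,b}=\sum_{n\in B_b}\beta_n\eta_i^{(n)}$ are positive and
$$\Big(\Theta_{i,b}+\frac1{\Theta_{i,b}}\Big)\sum_{n\in B_b}\lambda_n\to0\qquad(b\to\infty).$$

Condition (P2) does not involve the delays, and it implies $\sum_{n\in B_b}\lambda_n\to0$. It reduces to $\lambda_n\to0$ if the products $\beta_n\eta_i^{(n)}$ are bounded above and away from zero.

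**Definition 2.** A *job* is a pair $j=(i,n)$ with $\eta_i^{(n)}>0$. Its mapping index, start, end and weight are
$$i(j)=i,\qquad s(j)=n-d_i(n),\qquad e(j)=n,\qquad\omega_j=\frac{\alpha_n\beta_n\eta_i^{(n)}}{1-k_i}.$$
These data form the *schedule*. Put $I_j=\{s(j),\dots,e(j)\}$, and write $j\sim l$ if $I_j\cap I_l\neq\emptyset$. In particular $j\sim j$. For a set $S$ of jobs, let $\omega(S)=\sum_{j\in S}\omega_j$. The *load* of the schedule is $\sup_j\omega(\{l:e(l)\in I_j\})$.

For a family $h=(h_j)$ of real numbers or vectors, put
$$P_n(h)=\sum_{e(j)=n}\omega_j\|h_j\|^2,\qquad Q_n(h)=\sum_{\substack{j\sim l\\ \max\{e(j),e(l)\}=n}}\omega_j\omega_l\langle h_j,h_l\rangle,$$
where pairs are ordered. Let $P=\sum_nP_n$ and $Q=\sum_nQ_n$. Define $\rho(S)$ as the supremum of $Q(h)$ over real $h$ with finite support in $S$ and $P(h)\le1$. The *overlap radius* is
$$\rho_*=\inf\{\rho(S):\text{the jobs outside }S\text{ have finite total weight}\}.$$

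The load is bounded whenever the delays and the $\beta_n$ are bounded.

**Lemma 3.** *Let $S$ be a set of jobs.*

(i) *If $h\ge0$ has finite support in $S$, then $\sum_{j\in S}\omega_j\big(\sum_{l\sim j}\omega_lh_l\big)^2\le\rho(S)^2P(h)$.*

(ii) *If $J,J'\subset S$ are finite and $j\sim l$ for all $j\in J$, $l\in J'$, then $\omega(J)\omega(J')\le\rho(S)^2$. In particular, $\omega(\{j\in S:n\in I_j\})\le\rho(S)$ for every $n$.*

(iii) *$\rho(S)\le\sup_{j\in S}\omega(\{l\in S:l\sim j\})$ and $\rho(S)\le\sup_{j\in S}\omega_j\,\#\{l\in S:l\sim j\}$.*

*Proof.* On a finite subset of $S$, the operator $h\mapsto(\sum_{l\sim j}\omega_lh_l)_j$ is self-adjoint for the Hilbert norm $\sqrt P$, and its quadratic form is $Q$. Since $|Q(h)|\le Q(|h|)$, its norm is at most $\rho(S)$. This gives (i). Taking $h=1_{J'}$ gives (ii). Part (iii) follows from $2h_jh_l\le h_j^2+h_l^2$ and $2\omega_j\omega_lh_jh_l\le\omega_j^2h_j^2+\omega_l^2h_l^2$, respectively. ∎

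Put
$$\gamma_n=\mu\alpha_n\lambda_n,\qquad a_j=A_{i(j)}x_{s(j)},\qquad v_n=\sum_{e(j)=n}\omega_ja_j.$$
Then (4) reads
$$y_n=x_n-v_n/\alpha_n,\qquad x_{n+1}=x_n-v_n-\gamma_nF(y_n). \tag{7}$$

**Definition 4.** Let $t_n=\sum_{m<n}\gamma_m$ and $w_n=e^{2\nu t_n}$. For a real sequence $(\xi_n)$, write
$$\mathcal M_p(\xi_n)=\frac1{w_p}\sum_{n<p}w_{n+1}\xi_n .$$
A nonnegative sequence $(\xi_n)$ is *negligible* if its sum over the window $\{n:m\le t_n<m+1\}$ tends to zero as the integer $m$ tends to infinity.

**Lemma 5.** *Suppose that $\gamma_n\to0$ and $\sum\gamma_n=\infty$.*

(i) *If $Y_n\ge0$ and $Y_{n+1}\le(1-2\nu\gamma_n)Y_n+\xi_n$, then $Y_p\le Y_0/w_p+\mathcal M_p(\xi_n)$.*

(ii) *$\mathcal M_p(\gamma_n)$ is bounded, and $\mathcal M_p(\xi_n)\to0$ if $(\xi_n)$ is negligible. Nonnegative sequences that are summable or $o(\gamma_n)$ are negligible.*

(iii) *If $\xi_n\ge0$, with $\xi_n=0$ for $n<0$, then $\mathcal M_p(\xi_{n-r})\le2\mathcal M_p(\xi_n)+o(1)$ for each fixed $r\ge0$.*

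*Proof.* For (i), use $w_{n+1}(1-2\nu\gamma_n)\le w_n$ and sum. For (ii), let $\Xi_m$ be the sum of $\xi_n\ge0$ over the $m$th window. Then $\mathcal M_p(\xi_n)\le C\sum_{m\le t_p}e^{-2\nu(t_p-m)}\Xi_m$, and the window sums of $\gamma_n$ are at most $1+\sup\gamma_n$. Part (iii) follows from $w_{n+r}/w_n\to1$ and $w_p\to\infty$. ∎

## 3. Main Results

Let $q$ be the solution of (1), and put
$$E_n=\|x_n-q\|^2,\qquad R_n=1+\max_{m\le n}\|x_m-q\|,\qquad\psi_n=\langle F(q),q-x_n\rangle .$$
The letter $C$ denotes constants that do not depend on the iteration index.

We begin with a one-step estimate in which the jobs outside a chosen set $G$ are treated as errors. Write $a^G_j=a_j$ for $j\in G$ and $a_j^G=0$ otherwise, and put
$$G_n=\{j\in G:e(j)=n\},\qquad\xi_n=\omega(\{j\notin G:e(j)=n\}),\qquad\sigma_j=\sum_{m\in I_j}(\gamma_m+\xi_m).$$

**Lemma 6.** *Assume (A1), (A2), $\inf\alpha_n>0$ and $\sup_n\omega(\{j:e(j)=n\})<\infty$. Then*
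$$\begin{aligned}E_{n+1}\le{}&(1-2\nu\gamma_n)E_n-P_n(a^G)+Q_n(a^G)+2\gamma_n\psi_n\\&+CR_n\sum_{j\in G_n}\omega_j\|a_j\|\sigma_j+CR_n^2(\xi_n+\gamma_n^2).\end{aligned} \tag{8}$$

*Proof.* By (6), $\|a_j\|\le2R_n$ if $e(j)\le n$. Hence $\|v_n\|$ and $\|F(y_n)\|$ are at most $CR_n$. Write $x_{n+1}=x_n-u_n-z_n$, where
$$u_n=\sum_{j\in G_n}\omega_ja_j,\qquad z_n=(v_n-u_n)+\gamma_nF(y_n).$$
Then $\|v_n-u_n\|\le2R_n\xi_n$. For $j\in G_n$,
$$x_{s(j)}-x_n=\sum_{m=s(j)}^{n-1}(u_m+z_m),\qquad\sum_{m\in I_j}\|z_m\|\le CR_n\sigma_j. \tag{9}$$
If $e(l)<e(j)$, then $l\sim j$ exactly when $e(l)\ge s(j)$. Expanding the square therefore gives
$$\begin{aligned}\|x_n-u_n-q\|^2={}&E_n-2\sum_{j\in G_n}\omega_j\langle a_j,x_{s(j)}-q\rangle+Q_n(a^G)\\&+2\sum_{j\in G_n}\omega_j\Big\langle a_j,\sum_{m=s(j)}^{n-1}z_m\Big\rangle .\end{aligned} \tag{10}$$
By (6), the second term on the right is at most $-P_n(a^G)$. The last term is bounded by means of (9).

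Since $\|F(y_n)-F(x_n)\|\le C(\|u_n\|+R_n\xi_n)$, we also have
$$\begin{aligned}E_{n+1}-\|x_n-u_n-q\|^2&=-2\langle z_n,x_n-u_n-q\rangle+\|z_n\|^2\\&\le-2\gamma_n\langle F(x_n),x_n-q\rangle+C\gamma_nR_n\|u_n\|+CR_n^2(\xi_n+\gamma_n^2).\end{aligned}$$
Now use $\langle F(x_n),x_n-q\rangle\ge\nu E_n-\psi_n$, and $\gamma_n\le\sigma_j$ for $j\in G_n$. ∎

The next lemma explains why no separate restriction on the delays is needed.

**Lemma 7.** *Assume (P1), (P2) and $\rho_*<\rho<1$. There is a set $G$ of jobs such that $\rho(G)\le\rho$, such that $\sigma_j\to0$ as $e(j)\to\infty$ with $j\in G$, and such that both $\xi_n$ and $\chi_n=\sum_{j\in G_n}\omega_j\sigma_j^2$ are negligible.*

*Proof.* Choose $S$ with $\rho(S)\le\rho$ and with complement of finite weight. Put $g_j=t_{e(j)}-t_{s(j)}$. For fixed $\delta>0$, consider
$$J_t=\{j\in S:g_j>\delta,\ t\le t_{e(j)}<t+\delta/2\},\qquad J'_t=\{l\in S:t-\delta/2\le t_{e(l)}<t\}.$$
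If $j\in J_t$ and $l\in J_t'$, then $s(j)<e(l)<e(j)$, so $j\sim l$.

For large $t$, the blocks contained in $\{n:t-\delta/2\le t_n<t\}$ carry a sum of $\gamma_n$ at least $\delta/4$. By (P2), the weight of the jobs ending in $B_b$, divided by $\sum_{n\in B_b}\gamma_n$, tends to infinity. Hence $\omega(J'_t)\to\infty$, and Lemma 3(ii) gives $\omega(J_t)\to0$.

It follows that, for every $\delta>0$,
$$\omega(\{j\in S:g_j>\delta,\ m\le t_{e(j)}<m+1\})\to0\qquad(m\to\infty).$$
This remains true with $\delta$ replaced by numbers $\delta_m\in(0,1]$ that tend to zero slowly enough. Let $G$ consist of those $j\in S$ for which $g_j\le\delta_m$, where $m=\lfloor t_{e(j)}\rfloor$. Then $\xi_n$ is negligible.

A job of $G$ that ends in the $m$th window starts in window $m-1$ or $m$. Consequently $\sigma_j\to0$ on $G$. Summing over these jobs and using Lemma 3(ii), we get
$$\sum_j\omega_j\sigma_j^2\le\big(\max_j\sigma_j\big)\,\rho\sum_{m-1\le t_n<m+1}(\gamma_n+\xi_n)\to0 .$$
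Thus $\chi_n$ is negligible. ∎

**Theorem 8.** *Assume (A1), (A2), (P1) and (P2). If $\rho_*<1$, then, for every $\mu>0$ and $x_0\in H$, the sequence generated by (4) converges strongly to the solution $q$ of (1).*

*Proof.* Choose $\kappa>0$ with $\rho_*<1-5\kappa$, and take $G$ from Lemma 7 with $\rho=1-5\kappa$. The jobs ending at $n$ have weight at most $1+\xi_n$, so Lemma 6 applies. Write $P_n$ and $Q_n$ for $P_n(a^G)$ and $Q_n(a^G)$.

First, we absorb the terms caused by delay. Young's inequality gives
$$CR_n\sum_{j\in G_n}\omega_j\|a_j\|\sigma_j\le\kappa P_n+C'R_n^2\chi_n.$$
By (8) and Lemma 5,
$$E_p\le\mathcal M_p\big(Q_n-(1-\kappa)P_n+2\gamma_n\psi_n\big)+o(1)R_p^2. \tag{11}$$
For all but finitely many $j\in G$,
$$w_{e(j)+1}\le e^{2\nu\sigma_j}w_{m+1}\le(1+\kappa)w_{m+1},\qquad\forall m\in I_j .$$
Put $h_j=\sqrt{w_{e(j)+1}}\,\|a_j^G\|$ if $e(j)<p$, and $h_j=0$ otherwise. Applying the definition of $\rho(G)$ and Lemma 3(i) to $h$, we obtain
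$$\mathcal M_p(Q_n)\le(1+\kappa)\rho\,\mathcal M_p(P_n)+o(1)\le(1-4\kappa)\mathcal M_p(P_n)+o(1),$$
$$\mathcal M_p(S_n)\le(1+\kappa)\rho^2\mathcal M_p(P_n)+o(1)\le\mathcal M_p(P_n)+o(1),$$
where
$$S_n=\sum_{j\in G_n}\omega_j\Big(\sum_{l\in G,\ e(l)\in I_j}\omega_l\|a_l\|\Big)^2.$$
Define
$$\Delta_n=\sum_{j\in G_n}\omega_j\big(\|a_j\|^2+\|x_n-x_{s(j)}\|^2\big).$$
By (9), $\Delta_n\le P_n+2S_n+CR_n^2\chi_n$. Hence $\mathcal M_p(\Delta_n)\le3\mathcal M_p(P_n)+o(1)R_p^2$, and (11) becomes
$$E_p\le\mathcal M_p(2\gamma_n\psi_n-\kappa\Delta_n)+o(1)R_p^2. \tag{12}$$

Next, we show that $(x_n)$ is bounded. Since $|\psi_n|\le CR_n$, (12) gives $E_p\le CR_p+o(1)R_p^2$. If the sequence were unbounded, we would have $R_p=1+\sqrt{E_p}\to\infty$ along a subsequence, which is impossible.

Finally, we estimate (12) block by block. The case distinction is in the spirit of Maingé [20]. Let $\Gamma_b=\sum_{n\in B_b}\gamma_n$, and let $\Omega_{i,b}$ be the weight of the jobs of $T_i$ that end in $B_b$. By (P1) and (P2),
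$$\Gamma_b\to0,\qquad\Gamma_b\Omega_{i,b}\to0,\qquad\Gamma_b/\Omega_{i,b}\to0. \tag{13}$$
In particular, the numbers $w_{n+1}$, $n\in B_b$, are comparable uniformly in $b$, and $\sum_{n\in B_b}\xi_n\to0$. Put
$$Z_b=\sum_{n\in B_b}w_{n+1}(2\gamma_n\psi_n-\kappa\Delta_n).$$
We claim that there are numbers $\varepsilon_b\ge0$ with $\varepsilon_b\to0$ and
$$Z_b\le\sum_{n\in B_b}w_{n+1}(C\xi_n+\varepsilon_b\gamma_n). \tag{14}$$
This is clear if $Z_b\le0$. It is also clear if $\sum_{n\in B_b}\xi_n\ge\Omega_{i,b}/2$ for some $i$, since then $\Gamma_b\le C\sum_{n\in B_b}\xi_n$.

Consider the remaining blocks, which we may assume to be infinite in number. For them, $Z_b>0$ gives $\sum_{n\in B_b}\Delta_n\le C\Gamma_b$. By the Cauchy–Schwarz inequality and (13),
$$\operatorname{diam}\{x_n:n\in B_b\}\le\Big(C\Gamma_b\sum_i\Omega_{i,b}\Big)^{1/2}+C\sum_{n\in B_b}(\gamma_n+\xi_n)\to0 .$$
For each $i$, the jobs of $T_i$ in $G$ that end in such a block have weight at least $\Omega_{i,b}/2$. One of them therefore satisfies
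$$\|a_j\|^2+\|x_{e(j)}-x_{s(j)}\|^2\le2C\Gamma_b/\Omega_{i,b}\to0 .$$
By demiclosedness, every weak cluster point of the iterates in these blocks belongs to $K$. By (1), $\limsup\psi_n\le0$ along these blocks. This proves (14).

The last, possibly incomplete, block contributes at most $C\Gamma_b=o(1)$ to (12). Thus (12), (14) and Lemma 5(ii) give $E_p\to0$. ∎

We turn to the converse. The first step is to find a bounded vector that witnesses $\rho_*>1$.

**Lemma 9.** *Let $1<\rho<\rho_*$, and let $S$ contain all but finitely many jobs. There is a finitely supported $h:S\to[0,1]$ with $P(h)\ge1$ and $Q(h)\ge\rho P(h)$.*

*Proof.* Let $S_p=\{j\in S:e(j)\le p\}$. Let $h^p$ maximize $\Phi=Q-\rho P$ on the cube $[0,1]^{S_p}$, and put $D_p=\{j:h_j^p=1\}$. Clearly $\Phi(h^p)\ge0$.

The derivative $\partial_j\Phi(h^p)$ vanishes if $0<h_j^p<1$. It is nonnegative if $h_j^p=0$, because the off-diagonal coefficients of $\Phi$ are nonnegative. If $g\ge0$ is supported in $S_p\setminus D_p$, then for small $t>0$,
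$$0\ge\Phi(h^p+tg)-\Phi(h^p)\ge t^2\Phi(g).$$
Thus $\rho(S_p\setminus D_p)\le\rho$.

Suppose that $P(h^p)<1$ for every $p$. Then $\omega(D_p)<1$. Along a subsequence, $1_{D_p}$ converges pointwise to some $1_D$, and $\omega(D)\le1$ by Fatou's lemma. Each finite subset of $S\setminus D$ lies in some $S_p\setminus D_p$. Hence $\rho_*\le\rho(S\setminus D)\le\rho$, a contradiction. So one of the $h^p$ has the required properties. ∎

Identify $\mathbb R^2$ with $\mathbb C$, and put
$$c(t)=\frac{t^2}{2}+\mathrm i\,t\sqrt{1-\frac{t^2}4},\qquad0\le t\le1 .$$
Then $|c(t)|^2=2\operatorname{Re}c(t)=t^2$. Multiplication by $c(t)$ therefore satisfies (6) with $p=0$, with equality.

**Lemma 10.** *Suppose that the load is at most $M$. Let $0\le h_j\le1$ and $x_0\in\mathbb C\setminus\{0\}$, and run (7) with $a_j=c(\varepsilon h_j)x_{s(j)}$ and $\gamma_n=0$. If $\varepsilon>0$ is small enough, depending only on $M$, then $x_n\ne0$, $|v_n|\le2\varepsilon M|x_n|$, and*
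$$\log\frac{|x_{n+1}|^2}{|x_n|^2}=\varepsilon^2\big(Q_n(h)-P_n(h)\big)+O(\varepsilon^3)\big(Q_n(h)+P_n(h)\big). \tag{15}$$
*The implied constant depends only on $M$.*

*If the delays are bounded and $\inf\alpha_n>0$, we may instead take $\gamma_n=\mu\alpha_n\lambda_n$ and $F=(\varepsilon^3/\mu)I$. Then (15) holds for small $\varepsilon$ with error $O(\varepsilon^3)$, uniformly in $n$, $x_0$ and $(\lambda_n)$.*

*Proof.* Put $U_m=\sum_{e(j)=m}\omega_jh_j$, so that $\sum_{m\in I_j}U_m\le M$ for all $j$. Suppose inductively that $|v_m|\le2\varepsilon U_m|x_m|$ for $m<n$. Multiplying consecutive ratios gives
$$x_m/x_{m'}=1+O(\varepsilon)\qquad(m,m'\in I_j,\ \ m,m'\le n).$$
For small $\varepsilon$, this yields $|x_{s(j)}|\le2|x_n|$ when $e(j)=n$, which closes the induction.

If $j\sim l$ and $e(l)\le e(j)=n$, then $e(l)\in I_j\cap I_l$. Hence $a_j=\mathrm i\varepsilon h_jx_n(1+O(\varepsilon))$ and $a_l=\mathrm i\varepsilon h_lx_n(1+O(\varepsilon))$. Identity (10), with $q=0$ and $G$ the set of all jobs, gives
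$$|x_{n+1}|^2-|x_n|^2=Q_n(a)-P_n(a)=\varepsilon^2|x_n|^2\big[Q_n(h)-P_n(h)+O(\varepsilon)(Q_n(h)+P_n(h))\big].$$
Since $P_n(h)\le M$ and $Q_n(h)\le2M^2$, taking logarithms proves (15).

In the second case, the induction hypothesis gives $|y_m|\le2|x_m|$ for small $\varepsilon$. So the additional term $z_m=\gamma_mF(y_m)$ has modulus at most $2\varepsilon^3|x_m|$. As the intervals $I_j$ have bounded length, the ratio estimate and the induction remain valid. By (10), the terms $z_m$ change $|x_{n+1}|^2-|x_n|^2$ by $O(\varepsilon^3)|x_n|^2$. ∎

**Theorem 11.** *Assume (P1), (P2) and $\rho_*>1$. Suppose that the load is bounded and that there are no repeated evaluations, that is, no two jobs of the same mapping have the same start. Then there are $C^\infty$ mappings $T_i$ of $\mathbb R^2$ satisfying (A2), with $\operatorname{Fix}(T_i)=\{0\}$, and steps $0<\lambda_n'\le\lambda_n$ satisfying (P1) and (P2), for which (4) with $F=I$ and $x_0=(1,0)$ gives $\|x_n\|\to\infty$.*

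*Proof.* We run (7) with $a_j=c(\varphi_j)x_{s(j)}$ and $\gamma_n=\mu\alpha_n\lambda'_n$. The numbers $\varphi_j$ and $\lambda_n'$ are chosen in successive finite rounds, and the mappings are defined afterwards. Fix $\rho\in(1,\rho_*)$.

Suppose that a round begins at time $m$, with $x_m\ne0$. At most $Nm$ jobs start before $m$. Take $h$ from Lemma 9, supported on the other jobs, and put $\varepsilon=\varepsilon_0/\sqrt{Q(h)}\le\varepsilon_0$. Provisionally set $\varphi_j=\varepsilon h_j$ and $\lambda_n'=0$ until all jobs in the support of $h$ have ended. The iterates before $x_m$ then play no role, so Lemma 10 applies.

Summing (15), we see that $\log|x_n|^2$ increases in total by at least
$$g:=\varepsilon_0^2(1-1/\rho)-C\varepsilon_0^3,$$
and never falls more than $\varepsilon_0^2+C\varepsilon_0^3$ below its value at time $m$. Fix $\varepsilon_0<1$, independently of $m$, so small that both numbers lie in $(0,1)$ and $2\varepsilon_0M<\inf\alpha_n$, where $M$ bounds the load. The last condition ensures $y_n\ne0$.

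Complete the round with finitely many steps in which $\varphi_j=0$, $0\le\lambda'_n\le\lambda_n$ and $\sum\gamma_n=g/8$. This is possible by (P1). These steps have the form $x_{n+1}=(1-\gamma_n)x_n$, and they lower $\log|x_n|^2$ by at most $g/2$.

Now perturb the finitely many parameters of the round so that $\varphi_j\in(0,1)$ and $\lambda_n'\in(0,\lambda_n]$. By continuity, every sufficiently small perturbation retains the following properties:

- $y_n\neq0$ throughout the round, and $\sum\gamma_n\ge g/16$;
- $\log|x_n|^2$ gains at least $g/4$ over the round;
- $\log|x_n|^2\ge\log|x_m|^2-2$ throughout the round.

Since $y_n\ne0$, we can choose the $\lambda'_n$ one after another, avoiding finitely many values each time, so that $x_{n+1}$ differs from all earlier iterates.

Repeating the construction gives distinct points with $|x_n|\to\infty$, and $\sum\lambda_n'=\infty$. Condition (P2) is inherited by smaller steps. The set $\{x_n\}$ is closed and discrete, and there are no repeated evaluations. Hence there are smooth functions $f_i:\mathbb C\to(0,1)$ with $f_{i(j)}(x_{s(j)})=\varphi_j$ for all $j$. Define
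$$T_ix=x-\frac{c(f_i(x))\,x}{1-k_i}.$$
These mappings are smooth, fix only $0$, and satisfy (6). They therefore satisfy (A2), and $(x_n)$ is their trajectory under (4). ∎

For periodic schedules, linear strict pseudocontractions suffice, and the steps need not be altered.

**Theorem 12.** *Let $\inf\alpha_n>0$. Suppose that the schedule is eventually periodic, with exactly one job of each $T_i$, of weight $\omega_i$, in each period. Let $m_{ii'}$ be the number of jobs of $T_{i'}$ that overlap a given late job of $T_i$. Then $\rho_*$ is the largest eigenvalue of the symmetric matrix $(m_{ii'}\sqrt{\omega_i\omega_{i'}})$.*

*If $\rho_*>1$, there are linear $k_i$-strict pseudocontractions of $\mathbb R^2$ with $\operatorname{Fix}(T_i)=\{0\}$, and a positive multiple $F$ of the identity, such that $\|x_n\|\to\infty$ for every $x_0\ne0$ and every sequence $(\lambda_n)$ in $(0,1)$.*

*Proof.* Denote the eigenvalue by $\Lambda$. Let $h$ have finite support in the late, periodic part of the schedule, and let $h^i$ be its restriction to the jobs of $T_i$. The overlapping pairs with indices $i,i'$ form $m_{ii'}$ translation classes. The Cauchy–Schwarz inequality in each class gives
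$$Q(h)\le\sum_{i,i'}m_{ii'}\omega_i\omega_{i'}\|h^i\|_{\ell^2}\|h^{i'}\|_{\ell^2}\le\Lambda P(h).$$
Hence $\rho_*\le\Lambda$.

If $h_j=h_{i(j)}$ depends only on the mapping, the sums of $Q_n(h)$ and $P_n(h)$ over a late period are, respectively,
$$\sum_{i,i'}m_{ii'}\omega_i\omega_{i'}h_ih_{i'}\qquad\text{and}\qquad\sum_i\omega_ih_i^2 .$$
The supremum of their ratio over $h\in(0,1]^N$ is $\Lambda$. Every set of jobs of finite weight is finite. Restricting such an $h$ to many consecutive late periods therefore shows that $\rho_*\ge\Lambda$.

If $\Lambda>1$, choose $h\in(0,1]^N$ for which the ratio exceeds $1$. Put
$$T_ix=x-\frac{c(\varepsilon h_i)\,x}{1-k_i},\qquad F=\frac{\varepsilon^3}{\mu}I.$$
By linearity and (6), $T_i$ satisfies (2). By Lemma 10, for small $\varepsilon$, the quantity $\log|x_n|^2$ has bounded increments and gains at least a fixed positive amount in every late period. ∎

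For constant weights we can also decide the critical case.

**Theorem 13.** *Assume (P1) and $\lambda_n\to0$, and suppose that $\alpha_n\beta_n\eta_i^{(n)}/(1-k_i)=\omega_i>0$ for all $n$. Let $\tau_1,\dots,\tau_N$ be nonnegative integers, not all zero. The following are equivalent.*

(a) *The sequence (4) converges strongly to the solution of (1) for every $H$, all $k_i$-strict pseudocontractions with $K\neq\emptyset$, every $F$ satisfying (A1), every $x_0$, and all delays $d_i(n)\le\tau_i$.*

(b) *Inequality (5) holds.*

*Under (b), convergence holds for all mappings satisfying (A2).*

*Proof.* For the delays $d_i(n)=\min\{n,\tau_i\}$, Theorem 12 applies with period one and $m_{ii'}=\tau_i+\tau_{i'}+1$. Its matrix is $(uv^{\mathsf T}+vu^{\mathsf T})/2$, where $u=(\sqrt{\omega_i})$ and $v=((2\tau_i+1)\sqrt{\omega_i})$. The largest eigenvalue is $(\langle u,v\rangle+\|u\|\|v\|)/2$, which is half the left side of (5). Thus (a) implies (b).

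Now assume (b), (A1) and (A2), and put $\tau=\max\tau_i$. By the Perron–Frobenius theorem, there are $\pi_i>0$ with
$$\sum_{i'}(\tau_i+\tau_{i'}+1)\omega_{i'}\pi_{i'}\le\pi_i. \tag{16}$$
Put $b_j=a_j/\pi_{i(j)}$ and $\hat\omega_j=\omega_j\pi_{i(j)}$. Write $j\approx l$ if the intervals $[e(j)-\tau_{i(j)},e(j)]$ and $[e(l)-\tau_{i(l)},e(l)]$ meet. Then $j\sim l$ implies $j\approx l$. As in [10], we add a quadratic memory term to $E_n$. Define
$$V_n=\sum_{\substack{j\approx l\\e(j)<n\le e(l)}}\hat\omega_j\hat\omega_l\|b_j\|^2,\qquad D_n=\frac14\sum_{\substack{j\approx l\\\max\{e(j),e(l)\}=n}}\hat\omega_j\hat\omega_l\|b_j-b_l\|^2 .$$
Both $\langle b_j,b_l\rangle$ and $0$ are at most $\frac12(\|b_j\|^2+\|b_l\|^2)-\frac14\|b_j-b_l\|^2$. Consequently,
$$Q_n(a)+D_n+V_{n+1}-V_n\le\sum_{e(j)=n}\hat\omega_j\|b_j\|^2\sum_{l\approx j}\hat\omega_l\le P_n(a),$$
where the last step uses (16).

Let $\bar\gamma_n=\gamma_{n-\tau}+\dots+\gamma_n$, omitting negative indices, and let $r_n=\max\{\|a_j\|:n-\tau\le e(j)\le n\}$. Then $V_n\le CR_nr_n$. Apply Lemma 6 with $G$ the set of all jobs. For $Y_n=E_n+V_n$ we obtain
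$$Y_{n+1}\le(1-2\nu\gamma_n)Y_n-D_n+2\gamma_n\psi_n+C\bar\gamma_nR_nr_n+C\gamma_n^2R_n^2. \tag{17}$$

We next bound $r_n$ in terms of the $D_m$. Choose $i$ with $\tau_i\ge1$. The job $(i,m)$ is $\approx$-related to every job ending at $m-1$ or $m$, so the corresponding vectors $b_j$ are within $C\sqrt{D_m}$ of one another. Fix an integer $\ell>\tau$, and put $\bar D_n=D_{n-\ell}+\dots+D_n$. All $b_j$ with $n-\ell\le e(j)\le n$ are then within $C_\ell\bar D_n^{1/2}$ of one another. On the other hand, for large $n$, (7) gives
$$\Big\|\sum_{n-\ell\le e(j)<n}\hat\omega_jb_j\Big\|\le\|x_{n-\ell}-x_n\|+CR_n\sum_{m=n-\ell}^{n-1}\gamma_m\le CR_n,$$
with $C$ independent of $\ell$. Hence $r_n\le CR_n/\ell+C_\ell\bar D_n^{1/2}$.

For any $B>0$ and large $n$, it follows that
$$B\bar\gamma_nR_nr_n\le\frac{CB}{\ell}\bar\gamma_nR_n^2+\frac{\bar D_n}{2(\ell+1)}+C_{B,\ell}\bar\gamma_n^2R_n^2 .$$
By Lemma 5, $\mathcal M_p(\bar\gamma_n)$ is bounded, $\mathcal M_p(\bar\gamma_n^2)\to0$, and $\mathcal M_p(\bar D_n)\le2(\ell+1)\mathcal M_p(D_n)+o(1)$. Since $\ell$ is arbitrary,
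$$\mathcal M_p(B\bar\gamma_nR_nr_n-D_n)\le o(1)R_p^2\qquad\text{for every }B>0. \tag{18}$$
From (17) and (18) we get $E_p\le CR_p+o(1)R_p^2$. As before, $(x_n)$ is bounded.

Along any subsequence with $r_n\to0$, each of the $N$ jobs ending at $n$ satisfies $a_j\to0$ and $\|x_n-x_{s(j)}\|\le C(r_n+\bar\gamma_n)\to0$. Demiclosedness and (1) give $\limsup\psi_n\le0$ along that subsequence. Since $(\psi_n)$ is bounded, for each $\varepsilon>0$ there is therefore $C_\varepsilon$ such that $\psi_n\le\varepsilon+C_\varepsilon r_n$ for large $n$. Substituting this into (17) and using (18) gives $\limsup E_p\le C\varepsilon$. Hence $x_n\to q$. ∎

We close with three cases of Theorem 8. The first contains Theorem GW. The second uses weights inversely proportional to the delay, an idea taken from [12, 13].

**Corollary 14.** *Assume (A1), (A2) and $\inf\alpha_n>0$. Then (4) converges strongly to $q$ in each of the following cases.*

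(i) *There are no delays, $\sum\lambda_n=\infty$, $\eta_i^{(n)}>0$ and $\lambda_n/(\beta_n\eta_i^{(n)})\to0$ for each $i$, and*
$$\limsup_{n\to\infty}\ \alpha_n\beta_n\sum_{i=1}^N\frac{\eta_i^{(n)}}{1-k_i}<1.$$

(ii) *Exactly one job $(i,n)$ ends at each step, its delay is $O(\sqrt n)$, and the intervals of the jobs of each mapping partition the nonnegative integers. The parameters are*
$$\alpha_n\beta_n=\frac{\theta(1-k_i)}{d_i(n)+N},\qquad\lambda_n=\frac1{(n+2)\log(n+2)},\qquad0<\theta<1.$$

(iii) *The delays satisfy only $n-d_i(n)\to\infty$. Choose integers $0=n_0<n_1<\cdots$ with $n-d_i(n)\ge n_b$ for all $i$ and $n\ge n_{b+1}$. For $n\in B_b=[n_b,n_{b+1})$, the parameters are*
$$\eta_i^{(n)}=\frac1N,\qquad\beta_n=\frac{1-\max_ik_i}{4|B_b|},\qquad\lambda_n=\frac1{(b+2)|B_b|}.$$

*Proof.* (i) Jobs overlap only when they end together, so Lemma 3(iii) gives $\rho_*<1$. The $\beta_n$ are bounded, and (P2) holds with blocks of length one.

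(ii) The job $(i,n)$ overlaps the $d_i(n)+1$ jobs that end in its interval and at most $N-1$ others. Hence $\rho_*\le\theta$ by Lemma 3(iii). Take $B_b=[Ab^2,A(b+1)^2)$ with a large integer $A$. Every late block contains the end of a job of each mapping, and we merge the first few blocks into one. Both $\Theta_{i,b}$ and $1/\Theta_{i,b}$ are $O(b)$, while $\sum_{n\in B_b}\lambda_n=O(1/(b\log b))$. This gives (P2).

(iii) The jobs ending in a block have weight at most $1/4$. They overlap only jobs ending in that block or an adjacent one, so $\rho_*\le3/4$. Also, $\Theta_{i,b}$ is constant and $\sum_{n\in B_b}\lambda_n=1/(b+2)$, which gives (P1) and (P2). ∎

*Remark 15.* The case $\rho_*=1$ is decided here only in the setting of Theorem 13. The mappings in Theorem 11 are demicontractive, and they need not be strict pseudocontractions. For the latter class we claim exactness only in the settings of Theorems 12 and 13.
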